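\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{The Exact Secrecy Cost of Multi-Player Multi-Armed Bandits Robust to Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a heterogeneous multi-player multi-armed bandit in which an adaptive adversary tampers with the rewards in an unknown number $W$ of the $T$ time steps. The players have a reliable one-bit channel, and we determine how much they need to use it. The relevant resource is the number of bits that the adversary cannot read. For Bernoulli rewards and zero reward on collisions, a policy that guarantees regret $O(T^\alpha+\log T+W)$ must send asymptotically at least $\frac{\tau}{2}(1-4\alpha^2)_+\log T\log_2T$ such hidden bits, even if no attack takes place. Here $\tau$ is an explicit constant of the instance. We give policies that approach this bound on all instances with generic means. Thus logarithmic regret costs $\Theta(\log^2T)$ hidden bits. With $o(\log^2T)$ hidden bits, no exponent $\alpha<1/2$ is achievable, however many bits are sent in the open. We obtain the exact trade-off for every finite cooperative game with Bernoulli payoffs, including non-zero rewards on collisions and frequency hopping over unknown channels.
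\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, the optimal regret over a horizon $T$ is logarithmic, with a constant identified by Lai and Robbins \cite{lairob}. In the multi-player version, $K$ players pull arms at the same time, and players who \emph{collide} on an arm lose some or all of their reward. The model is motivated by dynamic spectrum access and is surveyed in \cite{survey}. When the mean rewards are heterogeneous across players, the team has to learn an optimal assignment. This can be done with nearly logarithmic regret and no dedicated channel, both with zero rewards on collisions \cite{got,kaufmann} and with non-zero ones \cite{mv22}. The policies in \cite{got,mv22} build on a learning rule for arbitrary finite games \cite{marden}.

Suppose now that an adversary alters the rewards in $W$ time steps. A single player can still guarantee regret $O(\log T+W)$ \cite{zimmert}; see also \cite{lykouris,gupta}. It does so by exploring at times that the adversary cannot predict. Cooperating agents that do not collide can each randomize on their own, and they communicate in order to pool their samples \cite{liu,ghaffari}. With collisions, the work in \cite{mahesh} treats homogeneous rewards when collisions are sensed, and it lists heterogeneous rewards and unsensed collisions as open directions. For fully adversarial rewards, sublinear regret is possible against oblivious adversaries \cite{bubeck,gan} but not against adaptive ones \cite{bubeck}.

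The closest work is that of Magesh and Veeravalli \cite{mv25}, who consider heterogeneous rewards and attacks that look like collisions. They give the players a reliable one-bit channel, use it $O(\log^{1+\delta}T)$ times, and obtain regret $O(\log^{1+\delta}T+W)$. Their exploration phase attributes every zero reward to an attack, so it presupposes that genuine rewards are positive. Their adversary must also spare each arm with positive probability. That work raises the question of how much communication robustness actually requires. We answer it when a zero can be genuine, as it is when the reward records whether a packet was delivered.

\textbf{Our Contributions:} A player can try an occupied arm only if the occupant leaves at the same moment. Unpredictable exploration therefore calls for a secret shared between players. We determine how large this secret must be.
\begin{itemize}
\item We prove a lower bound of order $\log^2T$ on the number of bits hidden from the adversary, with an explicit constant for each regret exponent. It holds even with unlimited open communication.
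\item We give policies that approach this constant. They need no knowledge of $W$ or of the gap and no collision sensing, and they tolerate arbitrary adaptive corruption. In particular, they attain regret $O(\log T+W)$.
\item Both bounds hold for all finite cooperative games with Bernoulli payoffs. The answer depends on how many players have to move together in order to observe each parameter.
\end{itemize}
To our knowledge, not even the order of growth of this cost was known.

Several ingredients are borrowed. Charging unpredictable play to a stock of entropy comes from repeated games \cite{neyman,gossner}. Hiding a better arm by corrupting part of the history appears in \cite{auer,lykouris}. The change of measure and the allocation problem follow \cite{lairob,chernoff,graves,garivier}. Our level counter resembles the majority vote of \cite{boyer} and the backtracking walk of \cite{feige}, and we encode waiting times as in \cite{golomb}. The analogous question of key length for coding against a jammer is studied in \cite{langberg}.

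\section{System Model}\label{sec:model}

There are $K\ge2$ players with unique IDs and $M\ge2$ arms. At time $t$, player $k$ pulls arm $a_{t,k}\in[M]$, and $a_t\in\mathcal A=[M]^K$ is the action profile. We write $\dist(a,a')$ for the number of players whose arms differ in $a$ and $a'$. Logarithms are natural unless a base is shown, and $\kl(p,q)$ is the divergence between Bernoulli distributions.

\emph{Rewards.} There is a known finite set $\cC$ of \emph{cells}, each owned by one player. Each profile $a$ activates a known set $\cC(a)$ that contains at most one cell of each player. We assume that every cell is activated by some profile, and that a set $\cC(a)$ that is maximal under inclusion is activated by only one profile. At each time a fresh table $X_t=(X_{t,c})_{c\in\cC}$ of independent Bernoulli$(\mu_c)$ variables is drawn. The owner of $c\in\cC(a_t)$ receives $X_{t,c}$, and a player with no active cell receives zero. A player observes only its own reward. This covers the following models.
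\begin{enumerate}
\item \emph{Collision model} ($K\le M$). The cells are the pairs $(k,m)$, and $(k,m)$ is active when player $k$ is alone on arm $m$.
\item \emph{Non-zero rewards on collisions.} The cell $(k,m,n)$ is active when player $k$ is one of $n$ players on arm $m$.
\item \emph{Arbitrary game.} There is a cell $(k,a)$ for each player and each profile.
\item \emph{Frequency-hopping link.} The two players are a transmitter and a receiver. The receiver owns one cell per arm, which is active when both choose that arm.
\end{enumerate}
The system reward is $J_\mu(a)=\sum_{c\in\cC(a)}\mu_c$. The unknown instance $\mu$ belongs to the set $\Theta\subset(0,1)^{\cC}$ on which profiles with different active sets have different system rewards. This excludes only finitely many hyperplanes. Each $\mu\in\Theta$ has a unique optimal profile $a^*$, with gap $\Delta=J_\mu(a^*)-\max_{a\ne a^*}J_\mu(a)>0$.

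\emph{Communication.} Before each time step the players take turns, in the order of their IDs, until all of them pass in succession. We require that this happen almost surely. On its turn a player may broadcast one \emph{open} bit or one \emph{hidden} bit, which all players receive correctly. The adversary sees who sends which kind of bit and when. It also sees the values of the open bits, but not those of the hidden bits. Every move of a player is a function of its own random seed, its own observations and the messages so far. The seeds are independent. A pre-shared key counts as hidden bits sent before time $1$.

\emph{Adversary.} The adversary knows $\mu$ and the policy and is computationally unbounded. At time $t$ it sees $X_1,\dots,X_t$, the earlier profiles and the visible traffic. It then decides, without seeing $a_t$, whether to attack ($w_t=1$). If it attacks, it may replace the rewards observed at time $t$ by arbitrary bits. This is the information pattern of \cite{lykouris}. We put $W=E\sum_{t\le T}w_t$. A \emph{jammer} is a much weaker adversary. It never sees the tables, and it attacks by choosing a set of cells whose rewards become zero.

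\emph{Performance.} The regret is
\[
R(T)=E\sum_{t=1}^T\big(J_\mu(a^*)-J_\mu(a_t)\big).
\]
Measuring it with the rewards actually received changes it by at most $KW$, which affects none of our results. A policy may depend on $T$. For $\alpha\in[0,1)$, we call it \emph{$\alpha$-robust} if for every $\mu\in\Theta$ there is a constant $A_\mu$ such that
\begin{equation}\label{eq:robust}
R(T)\le A_\mu\,(T^\alpha+\log T+W)
\end{equation}
for all $T$ and all adversaries. We call it \emph{weakly $\alpha$-robust} if \eqref{eq:robust} holds for all jammers, with $A_\mu$ allowed to grow as $T^{o(1)}$.

Let $B(T)$ be the expected number of hidden bits sent up to time $T$, and let $B_0(T)$ be its value when there are no attacks. A lower bound on $B_0(T)$ is also a lower bound on the worst-case usage.

\section{Algorithm}\label{sec:alg}

The policy takes as inputs $\alpha$ and an integer $r\ge6$. Put
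\[
\Lambda=2^r,\quad \delta=\frac1{r\Lambda},\quad m_0=\lceil\sqrt r\rceil,\quad \eta=r^{-1/8},\quad h=\log\frac2\delta+|\cC|\log(2r^2+1).
\]
Let $d(n)$ be the smallest $d\in\{2,\dots,K\}$ with $n^{1-1/d}>T^\alpha$, and let $d(n)=K+1$ if there is none. For $\alpha=0$ the policy does not use $T$.

The players share a \emph{base} profile $\hat a$ and a \emph{level} $L$, which measures their trust in the base. Each epoch runs a new test of the base and uses no samples from earlier epochs. At level $L$ the samples of the test are taken about $\Lambda^L$ steps apart, and the base is played in between.

\begin{algorithm}[t]
\caption{Policy followed by all players}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $\hat a$ is a fixed profile and $L=0$.
\FOR{epoch $\ell=1,2,\dots$}
\STATE Run Algorithm \ref{alg:test} with base $\hat a$ and scale $n=\Lambda^L$. Let $b$ be its output.
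\STATE If $b=\hat a$, increase $L$ by one. Otherwise, decrease $L$ by one if $L\ge1$, and set $\hat a=b$ if $L=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An epoch is a sequence of \emph{probes}. A probe of a profile $b$ ends with a \emph{sampling step} in which $b$ is played. After that step every player broadcasts its reward as an open bit, so all players keep the same state. Let $S=\{k:b_k\ne\hat a_k\}$, or $S=\{1\}$ if $b=\hat a$, and let $s=|S|$. There are two kinds of probe.
\begin{itemize}
\item \emph{Open probe}, used if $s<d(n)$. In every step, each player $k\in S$ tosses a private coin with heads probability $n^{-1/s}$. On heads it pulls $b_k$ and afterwards announces this with an open bit. All other players follow $\hat a$. The sampling step is the first step in which all $s$ coins show heads.
\item \emph{Keyed probe}, used if $s\ge d(n)$. Player $1$ draws a geometric variable $Y\ge1$ with mean $n$ and sends $(Y-1)\bmod n$ in $\log_2n$ hidden bits. The steps that follow are divided into windows of length $n$. Before each window, player $1$ sends one hidden bit that says whether step $Y$ lies in it. The players follow $\hat a$ before step $Y$, which is the sampling step.
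\end{itemize}

The \emph{depth} of a cell $c$ relative to $\hat a$ is $\min\{\dist(a,\hat a):c\in\cC(a)\}$. To \emph{sample} $c$ is to probe a fixed profile attaining this minimum and to record the reward of $c$. A cell is \emph{deep} if its depth is at least $d(n)$, and \emph{shallow} otherwise. Shallow cells are thus sampled without hidden bits. Finally, let
\[
\cN(\hat a)=\{\nu\in[0,1]^{\cC}:J_\nu(a)\ge J_\nu(\hat a)\text{ for some }a\ne\hat a\}.
\]

\begin{algorithm}[t]
\caption{Test of the base $\hat a$ at scale $n$}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Pilot phase:} Sample each cell $m_0$ times. Let $Q$ be the set of $x\in[0,1]^{\cC}$ that are within $\eta$ of the empirical means in every coordinate.
\STATE \textbf{Check phase:} Consider lists of at most $r^2$ profiles, with repetitions allowed. For a shallow cell put $s_c=r^2$. For a deep cell let $s_c$ be $m_0$ plus the number of entries that activate $c$. Call the list \emph{adequate} if
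\[
\textstyle\sum_c s_c\,\kl(x_c,\nu_c)\ge h\quad\text{for all }x\in Q,\ \nu\in\cN(\hat a).
\]
If there is an adequate list, take a shortest one, breaking ties by a fixed rule. Probe its entries and record the rewards of the deep cells. Also sample each deep cell $m_0$ times and each shallow cell $r^2$ times. This gives $s_c$ new samples of each cell $c$. If their vector of means lies in $Q$, \textbf{return} $\hat a$.
\STATE \textbf{Search phase:} Discard all samples. For $i=1,2,\dots$, sample every cell once more, and let $\bar\mu^i$ be the vector of means. \textbf{Return} $b$ as soon as
\[
J_{\bar\mu^i}(b)>J_{\bar\mu^i}(a)+2K\rho_i\ \text{ for all }a\ne b,\qquad\text{where }\rho_i=\sqrt{\log(8|\cC|i^2/\delta)/(2i)}.
\]
\end{algorithmic}
\end{algorithm}

For large $r$, the check phase usually confirms an optimal base with nearly the least possible number of keyed probes. The search phase handles all other cases.

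\section{Main Result}\label{sec:main}

Fix $\mu\in\Theta$ and measure depths relative to $a^*$. For $2\le d\le K+1$, let
\[
\Alt_d=\{\nu\in\cN(a^*):\nu_c=\mu_c\text{ for every cell of depth less than }d\}.
\]
These alternatives can be told apart from $\mu$ only when at least $d$ players leave $a^*$ together. With $D_a(\mu,\nu)=\sum_{c\in\cC(a)}\kl(\mu_c,\nu_c)$, define
\begin{equation}\label{eq:tau}
\tau_d=\inf\Big\{\sum_a\lambda_a:\ \lambda\in(0,\infty)^{\mathcal A},\ \ \sum_a\lambda_aD_a(\mu,\nu)\ge1\ \text{ for all }\nu\in\Alt_d\Big\}.
\end{equation}
This is finite because $\Alt_d$ is compact and does not contain $\mu$. It is zero when $\Alt_d$ is empty, so $\tau_{K+1}=0$.

Let $d_\beta=d(T^\beta)$. This is the smallest $d\in\{2,\dots,K\}$ with $\beta(1-1/d)>\alpha$, or $K+1$ if there is none. The \emph{secrecy cost} is
\begin{equation}\label{eq:Gamma}
\Gamma(\mu,\alpha)=\int_0^1\beta\,\tau_{d_\beta}\,\mathrm d\beta=\frac12\sum_{d=2}^K(\tau_d-\tau_{d+1})\Big(1-\frac{\alpha^2d^2}{(d-1)^2}\Big)_+ .
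\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$.
\begin{enumerate}[(i)]
\item Every weakly $\alpha$-robust policy, whatever its number of open bits, satisfies
\[
\liminf_{T\to\infty}\frac{B_0(T)}{\log T\log_2T}\ge\Gamma(\mu,\alpha)\qquad\text{for all }\mu\in\Theta.
\]
\item For every $r\ge6$, Algorithm \ref{alg:main} is $\alpha$-robust and sends $O(T^\alpha+\log T+W)$ open bits in expectation. Moreover,
\[
\lim_{r\to\infty}\limsup_{T\to\infty}\frac{B_0(T)}{\log T\log_2T}=\Gamma(\mu,\alpha)\qquad\text{for all }\mu\in\Theta.
\]
\end{enumerate}
\end{theorem}

For $\alpha=0$ the open bits are of lower order. In that case $\frac{\tau_2}2\log T\log_2T$ is also the optimal total number of one-bit messages. The second theorem shows that attacks cannot drive the number of hidden bits much higher.

\begin{theorem}\label{thm:cap}
Let $\omega\ge1$ be any nondecreasing unbounded function. There is a variant of Algorithm \ref{alg:main} that satisfies Theorem \ref{thm:main}(ii) and has $B(T)=O(\omega(T)\log^2T)$ uniformly over all adversaries.
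\end{theorem}

The constants in the upper bounds, including the coefficient of $W$, depend on the instance and on $r$. We make no claim of computational efficiency.

\textbf{Proof Sketch} An adversary with budget $T^\beta$ could have faked all observations up to time $T^\beta$. To notice this by time $T^{\beta'}$ with the required probability, the players need $(\beta'-\beta)\log T$ nats of new evidence. They must collect it at times that the adversary can guess only with probability about $T^{-\beta}$. A group of $d$ players can meet at such a time by tossing private coins, at a regret of about $T^{\beta(1-1/d)}$. This is affordable only for $d<d_\beta$. The remaining evidence takes $(\beta'-\beta)\tau_{d_\beta}\log T$ joint moves, and each of them uses up $\beta\log_2T$ hidden bits. Summing over $\beta$ gives \eqref{eq:Gamma}.

In Algorithm \ref{alg:main}, attacking one sample at level $L$ costs the adversary $\Lambda^L$ attacks on average. It can then move the level by one, which causes regret $O(\Lambda^L)$. The damage is therefore linear in $W$. Without attacks, each level is visited about once. The full proofs are in Appendices \ref{app:test} and \ref{app:main}.

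\section{Converse}\label{sec:converse}

The lower bound has to cover every way of combining hidden bits, private coins and open discussion. Fix $\mu$ and a weakly $\alpha$-robust policy. We work along a sequence of horizons that attains the lower limit in Theorem \ref{thm:main}(i). We may assume that $B_0(T)=O(\log^2T)$ along it. Probabilities refer to the instance $\mu$ with no attacks.

Let $G_t$ be the public record just before the arms are pulled at time $t$. It consists of the earlier profiles and the visible traffic. Let $Z_t$ be the string of hidden bits sent so far. The conditional mutual information $I_t=I(Z_t;a_t\mid G_t)$ is the amount of secret revealed at time $t$.

\begin{lemma}\label{lem:budget}
Given $(G_t,Z_t)$, the actions $a_{t,1},\dots,a_{t,K}$ are independent. Furthermore, $\sum_{t\le T}I_t\le B_0(T)\log2$.
\end{lemma}

Fix $2\le d\le K$ and $\beta<\beta'\le1$ with $\beta(1-1/d)>\alpha$. Call step $t$ \emph{exposed} if
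\[
P\{\dist(a_t,a^*)\ge d\mid G_t\}\ge T^{-\beta}.
\]
A jammer can recognize an exposed step before the arms are pulled. Let $\bar N$ be the expected number of unexposed steps $t\in(T^\beta,T^{\beta'}]$ with $\dist(a_t,a^*)\ge d$. The next lemma says that few steps are exposed, and that almost every unexposed joint move is paid for in hidden bits.

\begin{lemma}\label{lem:price}
The expected number of exposed steps is at most $T^{\beta+o(1)}$, and
\[
\sum_{T^\beta<t\le T^{\beta'}}I_t\ge(\bar N-O(1))(\beta-o(1))\log T .
\]
\end{lemma}

Call $\nu\in\Alt_d$ \emph{regular} if $\nu\in\Theta$ and $\nu\ge\mu$ in every coordinate. A jammer can make a regular $\nu$ look like $\mu$ in the first $T^\beta$ steps and in all exposed steps. Only unexposed joint moves then carry evidence.

\begin{lemma}\label{lem:evidence}
$\liminf_{T\to\infty}\bar N/\log T\ge(\beta'-\beta)\tau_d$.
\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}.

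\section{Examples}\label{sec:examples}

\begin{corollary}\label{cor:collision}
In the collision model, $\Gamma(\mu,\alpha)=\frac{\tau_2}{2}(1-4\alpha^2)_+$, and $\tau_2>0$ for every $\mu\in\Theta$. Hence a policy with $B_0(T)=o(\log^2T)$ on even one instance is not weakly $\alpha$-robust for any $\alpha<1/2$.
\end{corollary}
\begin{proof}
A swap of two players shows that all depths are at most $2$, so $\tau_3=0$. The cells $(1,a_2^*)$ and $(2,a_1^*)$ have depth $2$. Setting both of their means to $\max\{\mu_{1,a_1^*},\mu_{2,a_2^*}\}$ gives a point of $\Alt_2$ with all $D_a$ finite. Thus $\tau_2>0$.
\end{proof}

A jammer in this model may silence an arm for some players and not for others, as one located near some of the receivers would. The attacks in \cite{mv25} are \emph{arm-wide}: they silence an arm for everyone. On many instances the lower bound extends to such attacks, provided that the adversary sees the current table as in Section \ref{sec:model}.

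\begin{corollary}\label{cor:armwide}
In the collision model, suppose that \eqref{eq:robust} holds with $A_\mu=T^{o(1)}$ for arm-wide attacks only. If a regular $\nu\in\Alt_2$ satisfies
\begin{equation}\label{eq:mask}
\nu_{k,m}-\mu_{k,m}\le\nu_{k,m}\prod_{j\ne k}(1-\nu_{j,m})\qquad\text{for all }k,m,
\end{equation}
then the lower limit in Theorem \ref{thm:main}(i) is at least $(1-4\alpha^2)_+/(2\max_aD_a(\mu,\nu))$.
\end{corollary}

The proof is in Appendix \ref{app:lemmas}. As an example, let $K=M=2$, with diagonal means $p$ and off-diagonal means $q$, where $p^2<q<p$. By convexity, $\tau_2=1/(2\kl(q,p))$. Raising both off-diagonal means to $q'\in(p,q/p]$ satisfies \eqref{eq:mask}. Letting $q'\downarrow p$ shows that the exact cost is
\[
\Gamma(\mu,\alpha)=\frac{(1-4\alpha^2)_+}{4\,\kl(q,p)}
\]
even against arm-wide attacks.

The experiments in \cite{mv25} use the means $[0.8,0.6,0.4]$, $[0.2,0.7,0.3]$ and $[0.1,0.7,0.5]$. Taking $\nu_{2,3}=0.42$ and $\nu_{3,2}=0.79$ makes a swap strictly better and satisfies \eqref{eq:mask} strictly. Every Bernoulli instance in $\Theta$ close to these means therefore needs $\Omega(\log^2T)$ hidden bits against arm-wide attacks when $\alpha<1/2$.

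Our lower bound does not cover the collision model when the attacks are both arm-wide and chosen without seeing the table. Such attacks scale all the means of an arm by the same factor.

For the frequency-hopping link, a jammer is simply an adversary that silences channels. The constraints in \eqref{eq:tau} decouple. If $m^*$ is the best channel, then
\[
\Gamma(\mu,\alpha)=\frac{(1-4\alpha^2)_+}{2}\sum_{m\ne m^*}\frac1{\kl(\mu_m,\mu_{m^*})}.
\]
This is a counterpart of the Lai--Robbins formula for the length of the hopping key.

The constraints also decouple in an arbitrary game. There $\tau_d$ is a sum of positive terms, one for each profile at distance at least $d$ from $a^*$. All $K-1$ terms of \eqref{eq:Gamma} are then present, and $\Gamma(\mu,\alpha)$ vanishes exactly when $\alpha\ge1-1/K$.

\appendices

\section{Probes and Test}\label{app:test}

For the analysis of Algorithm \ref{alg:main}, fix $\mu\in\Theta$ and an adversary. Let the policy run forever, with no attacks after time $T$. Constants may depend on the model, $\mu$ and $r$, but not on $T$ or the adversary. Let $\cF_\ell$ be the history before epoch $\ell$. Let $n_\ell$ be the scale of this epoch, $N_\ell$ its number of probes, and $H_\ell$ the number of its sampling steps that are attacked.

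\begin{lemma}\label{lem:probe}
The probes have the following properties.
\begin{enumerate}[(a)]
\item The table at a sampling step has the law of $X_1$ and is independent of the history before the probe.
\item Given the adversary's view, a step at scale $n$ is a sampling step with probability $1/n$. Consequently $E\sum_\ell n_\ell H_\ell=W$.
\item Given the history before it, a probe at scale $n$ lasts $n$ steps on average. A keyed probe leaves the base once, and sends $K$ open bits and on average at most $\log_2n+2$ hidden bits. An open probe on average leaves the base at most $sn^{1-1/s}$ times and sends $sn^{1-1/s}+K$ open bits.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The length of a probe is determined by fresh coins, which are independent of the tables.

(b) For an open probe the coins of the current step are fresh. During a keyed probe, the adversary's view depends on $Y$ only through the event that the probe has not yet ended, and $Y$ is memoryless. Write $n_{(t)}$ for the scale at time $t$, which the adversary knows. Then $E[n_{(t)}w_t\ind{t\text{ is a sampling step}}]=E[w_t]$. Now sum over $t$.

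(c) The expected number of windows is $1/(1-(1-1/n)^n)<2$. By Wald's identity, the expected number of heads in an open probe is $n\cdot sn^{-1/s}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $A_1=8K|\cC|/\Delta$. There is a random variable $N^*$ with an exponential tail such that the following hold conditionally on $\cF_\ell$.
\begin{enumerate}[(a)]
\item The probability that $H_\ell=0$ and the output is not $a^*$ is at most $\delta$.
\item $N'_\ell=(N_\ell-A_1H_\ell)_+$ is stochastically dominated by $N^*$.
\item If $\hat a=a^*$ and there are no attacks, the expected number of keyed probes is at most $(\tau_{d(n_\ell)}+\epsilon_r)\log\Lambda$. Here $\epsilon_r$ depends only on $\mu$ and $r$, and $\epsilon_r\to0$ as $r\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:probe}(a), the tables at successive sampling steps are i.i.d.

(a) On $\{H_\ell=0\}$ the test agrees with its run on the true tables, so it suffices to analyze that run. Suppose that $\hat a\ne a^*$, so that $\mu\in\cN(\hat a)$, and condition on the pilot phase. By the method of types, a given vector of means $x$ occurs in the check phase with probability at most $\exp(-\sum_cs_c\kl(x_c,\mu_c))$. For $x\in Q$ this is at most $e^{-h}$. There are at most $(2r^2+1)^{|\cC|}$ possible vectors, so the check phase errs with probability at most $\delta/2$. The search phase errs only if $\|\bar\mu^i-\mu\|_\infty>\rho_i$ for some $i$. By Hoeffding's inequality this has probability at most $\sum_i\delta/(4i^2)<\delta/2$.

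(b) The first two phases use at most $3|\cC|r^2$ probes. Imagine the search phase continued forever on the true tables of the subsequent sampling steps. Let $\sigma$ be the last $i$ at which one of its means deviates from $\mu$ by more than $\Delta/(8K)$, with $\sigma=0$ if there is none. By Hoeffding's inequality, $\sigma$ has an exponential tail, and its law does not depend on $r$. Choose $i_0$ such that $\rho_i<\Delta/(4K)$ for all $i\ge i_0$. As $r\to\infty$ we can take $i_0=O(r)$.

Suppose that $i>\sigma$, $i\ge i_0$ and $i\ge8KH_\ell/\Delta$. Then the observed means satisfy
\[
\|\bar\mu^i-\mu\|_\infty\le\frac{\Delta}{8K}+\frac{H_\ell}{i}\le\frac{\Delta}{4K}.
\]
So $a^*$ leads by at least $\Delta/2>2K\rho_i$, and the phase stops. We may therefore take $N^*=|\cC|(3r^2+1+i_0+\sigma)$.

(c) Write $d=d(n_\ell)$ and fix $\epsilon>0$. Choose $\lambda$ feasible in \eqref{eq:tau} with $\sum_a\lambda_a\le\tau_d+\epsilon$. Consider the list with $\lceil(1+\epsilon)\lambda_a\log\Lambda\rceil$ copies of each $a$. For large $r$ it has at most $r^2$ entries. We claim that, for large $r$, it also satisfies $\sum_cs_c\kl(x_c,\nu_c)\ge h$ whenever $\|x-\mu\|_\infty\le2\eta$ and $\nu\in\cN(a^*)$.

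Suppose not. By compactness there are violating pairs $(x^r,\nu^r)$, along a subsequence of $r$, with $x^r\to\mu$ and $\nu^r\to\nu\in\cN(a^*)$. For a shallow cell, $\kl(x^r_c,\nu^r_c)\le h/r^2\to0$, so $\nu_c=\mu_c$ by Pinsker's inequality. Hence $\nu\in\Alt_d$. Divide the violated inequality by $\log\Lambda$. Since $h/\log\Lambda\to1$ and $\kl$ is lower semicontinuous, we get $(1+\epsilon)\sum_a\lambda_aD_a(\mu,\nu)\le1$. This contradicts the feasibility of $\lambda$ and proves the claim.

Except with probability $4|\cC|\exp(-r^{1/4}/2)$, the means in both of the first two phases are within $\eta/2$ of $\mu$. In that case the list above is adequate, and the check phase returns $a^*$. The number of keyed probes is then at most
\[
2m_0|\cC|+(1+\epsilon)(\tau_d+\epsilon)\log\Lambda+|\mathcal A|.
\]
Given the exceptional event, the expected number of probes is $O(r^2)$, because the search phase uses fresh tables. That event therefore contributes $o(1)$. Since $\epsilon$ is arbitrary and $d$ takes finitely many values, (c) follows.
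\end{proof}

\section{Proof of Main Result}\label{app:main}

\subsection{The Level Counter}

Define the \emph{position} in epoch $\ell$ by $V_\ell=L+1$ if $\hat a=a^*$, and $V_\ell=-L$ otherwise. Position $v$ has scale $n(v)=\Lambda^{v-1}$ for $v\ge1$ and $n(v)=\Lambda^{-v}$ for $v\le0$. Thus $n(u)\le\Lambda^{|u-v|}n(v)$. We have $V_1\in\{0,1\}$. The output $a^*$ raises the position by one, and any other output lowers it by at most one.

Let $F_\ell$ be the indicator of the event in Lemma \ref{lem:test}(a). Let $g\ge0$ satisfy $g(v-1)\le2\Lambda g(v)$ and $\sum_{v\ge0}g(v)<\infty$, and put $\Phi(v)=\sum_{u\ge v}g(u)$. A correct output lowers $\Phi$ by $g(V_\ell)$. A wrong output raises it by at most $2\Lambda g(V_\ell)$ and implies $F_\ell+H_\ell\ge1$. Telescoping gives, on every sample path and for every $m$,
\begin{equation}\label{eq:path}
\sum_{\ell\le m}g(V_\ell)(1-3\Lambda F_\ell)\le\sum_{v\ge0}g(v)+3\Lambda\sum_{\ell\le m}g(V_\ell)H_\ell .
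\end{equation}

\begin{lemma}\label{lem:counter}
Suppose that $0\le f(v)\le\gamma\,n(v)$ for all $v\in\mathbb Z$ and that $\Sigma_f=\gamma+\sum_{v\ge1}f(v)$ is finite. Put $\psi_r=(1-1/\Lambda)^{-1}(1-3/r)^{-1}$. Then
\[
E\sum_\ell f(V_\ell)\le\psi_r\Sigma_f+6\Lambda\gamma W,\qquad E\sum_\ell N_\ell f(V_\ell)=O(\Sigma_f+\gamma W).
\]
\end{lemma}
\begin{proof}
Let $g(v)=\sup_{u\le v}f(u)\Lambda^{u-v}$. Then $f(v)\le g(v)\le\gamma n(v)$ and $g(v-1)\le\Lambda g(v)$. For $v\ge0$,
\[
g(v)\le\gamma\Lambda^{-v}+\sum_{1\le u\le v}f(u)\Lambda^{u-v},
\]
so $\sum_{v\ge0}g(v)\le\Sigma_f/(1-1/\Lambda)$. Take expectations in \eqref{eq:path}. By Lemma \ref{lem:test}(a), $E[1-3\Lambda F_\ell\mid\cF_\ell]\ge1-3/r\ge1/2$. By Lemma \ref{lem:probe}(b), $E\sum_\ell g(V_\ell)H_\ell\le\gamma W$. Letting $m\to\infty$ gives the first bound. The second follows from the first and from $N_\ell\le N'_\ell+A_1H_\ell$.
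\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Fix a partition $0=\beta_0<\dots<\beta_m=1$. The windows $(T^{\beta_i},T^{\beta_{i+1}}]$ are disjoint. Apply Lemmas \ref{lem:price} and \ref{lem:evidence} with $d=d_{\beta_i}$ to each window for which $d_{\beta_i}\le K$. For the other windows $\tau_{d_{\beta_i}}=0$. Lemma \ref{lem:budget} gives
\[
\liminf_{T\to\infty}\frac{B_0(T)\log2}{\log^2T}\ge\sum_{i<m}\beta_i\,\tau_{d_{\beta_i}}(\beta_{i+1}-\beta_i).
\]
The function $\beta\mapsto\beta\tau_{d_\beta}$ is nondecreasing, so the right side tends to $\Gamma(\mu,\alpha)$ as the mesh tends to zero.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

We charge each probe begun by time $T$ its full expected cost from Lemma \ref{lem:probe}(c). Let $L_T=\lceil\log_\Lambda T\rceil$.

\emph{High levels.} A probe at a level $L\ge1$ directly follows a sampling step at level at least $L-1$. By Lemma \ref{lem:probe}(b), the expected number of such probes begun by time $T$ is at most
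\begin{equation}\label{eq:high}
T\Lambda^{1-L}\le\Lambda^{L_T+1-L}.
\end{equation}

\emph{Regret and open bits.} A probe with a suboptimal base costs $O(n)$ in both regret and open bits, whichever kind it is. A probe with base $a^*$ costs $O(\phi(n))$, where $\phi(n)=n^{1-1/(d(n)-1)}$. By the definition of $d(n)$, we have $\phi(n)\le\min\{n,T^\alpha\}$. By \eqref{eq:high}, the probes with base $a^*$ at levels above $L_T$ contribute $O(T^\alpha)$.

For the remaining probes apply Lemma \ref{lem:counter} with $\gamma=1$. Take $f(v)=n(v)$ for $v\le0$, $f(v)=\phi(n(v))$ for $1\le v\le L_T+1$, and $f(v)=0$ otherwise. Among the terms $\phi(\Lambda^L)$, those with $d(\Lambda^L)=2$ equal $1$. Those with any other fixed value of $d(\Lambda^L)$ are at most $T^\alpha$ and form a geometric progression with ratio at least $2$. Hence $\Sigma_f=O(\log T+T^\alpha)$. The regret and the number of open bits are therefore $O(T^\alpha+\log T+W)$.

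\emph{Hidden bits.} A keyed probe at level $L$ sends at most $rL+2$ hidden bits on average. By \eqref{eq:high}, the levels above $L_T$ contribute $O(\log T)$ against every adversary. Now suppose that there are no attacks. By Lemma \ref{lem:test}, an epoch at position $v$ and level $L$ sends on average at most
\[
f(v)=\begin{cases}E[N^*]\,(rL+2),&v\le0,\\ (\tau_{d(\Lambda^L)}+\epsilon_r)(rL+2)\log\Lambda,&1\le v\le L_T+1\end{cases}
\]
hidden bits. Put $f=0$ elsewhere. Lemma \ref{lem:counter}, with $\gamma=O(1)$ and $W=0$, gives
\[
B_0(T)\le\psi_r\sum_{L=0}^{L_T}(\tau_{d(\Lambda^L)}+\epsilon_r)\,rL\log\Lambda+O(\log T).
\]
Write $\Lambda^L=T^\beta$. Then $rL=\beta\log_2T$, and consecutive values of $\beta$ differ by $\log\Lambda/\log T$. After division by $\log T\log_2T$, the sum is a Riemann sum that converges to $\Gamma(\mu,\alpha)+\epsilon_r/2$. Since $\psi_r\to1$ and $\epsilon_r\to0$, the limit in (ii) is at most $\Gamma(\mu,\alpha)$. Part (i) gives equality.\qed

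\subsection{Proof of Theorem \ref{thm:cap}}

Let $q=K/(K-1)$. For $j\ge0$, group $j$ consists of the levels $L$ with $q^j\le L+1<q^{j+1}$. We ignore empty groups. The variant has one more rule: once $Q_j=\lceil\omega(j)q^j\rceil$ probes have been made at the levels of group $j$, all further probes at those levels are open. Lemmas \ref{lem:probe}--\ref{lem:counter} and the bound on $B_0(T)$ are unaffected.

The groups that meet $\{0,\dots,L_T\}$ have $q^j\le L_T+1$. Together they send at most $\sum_jQ_j(rq^{j+1}+2)=O(\omega(T)\log^2T)$ hidden bits on average. Higher levels add $O(\log T)$. This proves the bound on $B(T)$.

It remains to bound the cost of the new open probes with base $a^*$. In group $j$, each costs $O(n^{1-1/K})=O(\Lambda^{q^j})$ in regret and open bits. Let $P_j$ be the total number of probes in group $j$. It suffices to show that
\begin{equation}\label{eq:overflow}
\sum_j\Lambda^{q^j}E(P_j-Q_j)_+=O(1+W).
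\end{equation}

Let $\mathcal V_j$ be the set of positions, of either sign, whose level is in group $j$. Put $g_j(v)=\max_{u\in\mathcal V_j}(2\Lambda)^{-|u-v|}$. Then $g_j\le1$, with equality on $\mathcal V_j$. Also $g_j(v-1)\le2\Lambda g_j(v)$ and $\sum_vg_j(v)\le4q^{j+1}$. Since $\Lambda^{q^j}\le\Lambda n(u)$ for $u\in\mathcal V_j$,
\begin{equation}\label{eq:groups}
\sum_j\Lambda^{q^j}g_j(v)\le\Lambda\sum_{u\in\mathbb Z}n(u)(2\Lambda)^{-|u-v|}\le3\Lambda\,n(v).
\end{equation}

Let $A_2=2E[N^*]+2$ and $\zeta_\ell=N'_\ell-A_2(1-3\Lambda F_\ell)$. By Lemma \ref{lem:test}, $E[\zeta_\ell\mid\cF_\ell]\le-1$, and $|\zeta_\ell|$ has a uniform conditional exponential tail. Hence there is a constant $\kappa>0$ with $E[e^{\kappa\zeta_\ell}\mid\cF_\ell]\le1$. By Jensen's inequality the same holds with $\kappa g_j(V_\ell)$ in place of $\kappa$. The maximal inequality for nonnegative supermartingales then shows that
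\[
\Xi_j=\sup_m\sum_{\ell\le m}g_j(V_\ell)\zeta_\ell\qquad\text{satisfies}\qquad P\{\Xi_j>x\}\le e^{-\kappa x}.
\]
With $A_3=A_1+3\Lambda A_2$, inequality \eqref{eq:path} gives
\[
P_j\le\sum_\ell g_j(V_\ell)N_\ell\le\Xi_j+4A_2q^{j+1}+A_3\sum_\ell g_j(V_\ell)H_\ell .
\]
Therefore
\[
E(P_j-Q_j)_+\le\kappa^{-1}e^{-\kappa(Q_j-4A_2q^{j+1})}+A_3E\sum_\ell g_j(V_\ell)H_\ell .
\]
Multiply by $\Lambda^{q^j}$ and sum over $j$. The first terms have a finite sum because $\omega(j)\to\infty$. By \eqref{eq:groups} and Lemma \ref{lem:probe}(b), the second terms sum to at most $3\Lambda A_3W$. This proves \eqref{eq:overflow}.\qed

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
Let $\xi_k$ consist of the seed of player $k$ and all table entries of the cells that it owns. The $\xi_k$ are independent. Fix a value of $(G_t,Z_t)$. Along this record, every observation and every move of player $k$ is a function of $\xi_k$ alone. The record occurs exactly when the moves of each player agree with it, which is an event of the form $\bigcap_k\{\xi_k\in U_k\}$. Conditioning on such an event preserves independence, and on it $a_{t,k}$ is a function of $\xi_k$.

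For the second claim, let $\mathsf H$ denote entropy. The record $G_{t+1}$ determines $G_t$, $a_t$ and the lengths $|Z_t|$ and $|Z_{t+1}|$. Hence
\begin{align*}
\mathsf H(Z_{t+1}\mid G_{t+1})&\le\mathsf H(Z_t\mid G_t,a_t)+E\big[|Z_{t+1}|-|Z_t|\big]\log2\\
&=\mathsf H(Z_t\mid G_t)-I_t+E\big[|Z_{t+1}|-|Z_t|\big]\log2 .
\end{align*}
Sum over $t\le T$, with $Z_{T+1}=Z_T$, and use $\mathsf H(Z_1\mid G_1)\le E|Z_1|\log2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:price}]
Put $\theta=T^{-\beta}$ and
\[
x_t=P\{a_t\ne a^*\mid G_t,Z_t\},\qquad y_t=P\{\dist(a_t,a^*)\ge d\mid G_t,Z_t\}.
\]
Let $\bar x_t$ and $\bar y_t$ be their conditional means given $G_t$. Step $t$ is exposed when $\bar y_t\ge\theta$. Given $(G_t,Z_t)$, each player leaves $a^*$ with probability at most $x_t$, and the players do so independently. Thus
\begin{equation}\label{eq:product}
y_t\le\min\{x_t,(Kx_t)^d\}.
\end{equation}
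We will use the inequality $\kl(p,q)\ge p\log(p/(eq))$. Let $\chi_t=\ind{x_t>8\bar x_t}$. Since $8>e^2$, we have $x_t\chi_t\le\kl(x_t,\bar x_t)$. By data processing, $E\,\kl(x_t,\bar x_t)\le I_t$ and $E\,\kl(y_t,\bar y_t)\le I_t$. Lemma \ref{lem:budget} and the regret bound without attacks now give
\begin{equation}\label{eq:two}
E\sum_tx_t\chi_t=O(\log^2T),\qquad E\sum_t\bar x_t\le R(T)/\Delta\le T^{\alpha+o(1)}.
\end{equation}

By \eqref{eq:product}, $\bar y_t\le E[x_t\chi_t\mid G_t]+(8K\bar x_t)^d$. At an exposed step one of these two terms is at least $\theta/2$, so
\[
\ind{\bar y_t\ge\theta}\le\frac2\theta E[x_t\chi_t\mid G_t]+8K\bar x_t\Big(\frac2\theta\Big)^{1/d}.
\]
By \eqref{eq:two}, the expected number of exposed steps is at most $O(T^\beta\log^2T)+T^{\alpha+\beta/d+o(1)}$. Since $\alpha+\beta/d<\beta$, the first claim follows.

Let $\varepsilon=\log^{-4}T$. We next show that the steps with $y_t<\varepsilon$ contribute only $O(1)$ to
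\[
\bar N=E\sum_{T^\beta<t\le T^{\beta'}}y_t\ind{\bar y_t<\theta}.
\]
First, by \eqref{eq:product},
\[
y_t\chi_t\ind{y_t<\varepsilon}\le\varepsilon^{1-1/d}y_t^{1/d}\chi_t\le\sqrt\varepsilon\,Kx_t\chi_t .
\]
By \eqref{eq:two}, these terms have expected sum $O(1)$. Second, at an unexposed step,
\[
E[y_t(1-\chi_t)\mid G_t]\le\min\{\theta,(8K\bar x_t)^d\}\le8K\bar x_t\,\theta^{1-1/d}.
\]
These terms have expected sum at most $T^{\alpha-\beta(1-1/d)+o(1)}=o(1)$.

Finally, if $y_t\ge\varepsilon$ and $\bar y_t<\theta$, then
\[
\kl(y_t,\bar y_t)\ge y_t\log\frac{\varepsilon}{e\theta}=y_t(\beta-o(1))\log T.
\]
Taking expectations and summing over the window proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:evidence}]
If $\dist(a,a^*)\ge d$, let $\bar N_a$ be the expected number of unexposed steps in the window at which $a$ is played. Put $\bar N_a=0$ for all other $a$, so that $\sum_a\bar N_a=\bar N$.

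Fix a regular $\nu\in\Alt_d$. The profile $a^*$ is strictly suboptimal under $\nu$. Let $T'=\lfloor T^{\beta'}\rfloor$, and call a step $t\le T'$ \emph{marked} if $t\le T^\beta$ or if $t$ is exposed. This is a function of $G_t$. On the instance $\nu$, consider the jammer that in each marked step silences each cell $c$ independently with probability $1-\mu_c/\nu_c$. The rewards observed in such a step have the same law as under $\mu$. The jammer is well defined, since every record that it can meet has positive probability under $\mu$.

Let $\tilde P$ be the resulting law of the seeds and of the rewards observed up to time $T'$. Let $P$ be their law under $\mu$ with no attacks. These variables determine all actions and messages. Since $D_a(\mu,\nu)=0$ when $\dist(a,a^*)<d$, the chain rule gives
\[
\mathrm{KL}(P\,\|\,\tilde P)=\sum_a\bar N_aD_a(\mu,\nu).
\]

Fix $\epsilon\in(0,\beta'-\beta)$. Let $\mathcal E$ be the event that at most $T^{\beta+\epsilon}$ steps are marked and that $a^*$ is played in at least half of the first $T'$ steps. By Lemma \ref{lem:price}, \eqref{eq:two} and Markov's inequality, $P(\mathcal E)\to1$.

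Stopping the jammer after $\lfloor T^{\beta+\epsilon}\rfloor$ attacks does not change the probability of $\mathcal E$. Against the stopped jammer, weak robustness bounds the regret on $\nu$ by $T^{\beta+\epsilon+o(1)}$. That regret is also at least a positive constant times $T'\tilde P(\mathcal E)$. Hence $\tilde P(\mathcal E)\le T^{\beta+\epsilon-\beta'+o(1)}$. By data processing,
\[
\mathrm{KL}(P\,\|\,\tilde P)\ge P(\mathcal E)\log\frac1{\tilde P(\mathcal E)}-\log2 .
\]
As $\epsilon$ is arbitrary, we conclude that
\begin{equation}\label{eq:change}
\liminf_{T\to\infty}\frac{1}{\log T}\sum_a\bar N_aD_a(\mu,\nu)\ge\beta'-\beta .
\end{equation}

We may assume that $\liminf\bar N/\log T$ is finite. Pass to a subsequence that attains it and along which $\bar N_a/((\beta'-\beta)\log T)\to\lambda_a$ for every $a$. By \eqref{eq:change}, $\sum_a\lambda_aD_a(\mu,\nu)\ge1$ for all regular $\nu$. It remains to show that $(\lambda_a+\epsilon)_a$ is feasible in \eqref{eq:tau} for every $\epsilon>0$, since then $\sum_a\lambda_a\ge\tau_d$.

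Let $\nu\in\Alt_d$, and let $b\ne a^*$ satisfy $J_\nu(b)\ge J_\nu(a^*)$. If some $\nu_c=1$, the left side of the constraint is infinite. Otherwise replace $\nu$ by its coordinatewise maximum with $\mu$. This does not increase any $D_a$. It also keeps $J_\nu(b)\ge J_\nu(a^*)$, because the cells of $a^*$ have depth $0$. Since $J_\mu(b)<J_\mu(a^*)$, the profile $b$ activates a cell of depth at least $d$.

Now add small generic positive numbers to all the coordinates of depth at least $d$. Then $b$ is strictly better than $a^*$. Two active sets that differ in a cell of depth at least $d$ have different values, by genericity. Two that differ only in other cells keep the nonzero difference that they have under $\mu$. The perturbed point is therefore regular, and the constraint for $\nu$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:armwide}]
Only the attack used to derive \eqref{eq:change} has to change. In a marked step, suppose that exactly one player $k$ has table entry $1$ on arm $m$. The adversary then silences that arm with probability
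\[
\frac{\nu_{k,m}-\mu_{k,m}}{\nu_{k,m}\prod_{j\ne k}(1-\nu_{j,m})},
\]
which is at most $1$ by \eqref{eq:mask}. It does so independently for each arm. This lowers the mean of every cell $(k,m)$ to $\mu_{k,m}$. The cells active in a profile lie on different arms, so their rewards remain independent. Thus \eqref{eq:change} holds for this $\nu$, with $d=2$ and any $\beta>2\alpha$. It gives $\liminf\bar N/\log T\ge(\beta'-\beta)/\max_aD_a(\mu,\nu)$. Summing over windows as in the proof of Theorem \ref{thm:main}(i) completes the proof.
\end{proof}

\end{document}
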